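# Explicit Primal-dual Estimator Networks: Bayes Accuracy up to Logarithms at Doubly Logarithmic Depth for Linear Systems with Independent Log-concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the network capacity needed to estimate the state of a linear system almost as accurately as the Bayes filter. The model is known and may be time-varying. The components of the initial state and of the noise are independent and log-concave, as Gaussians truncated to intervals are. For a record with $d$ such components, we construct a ReLU network with $\ell$ hidden layers of width $O(d\ln d)$ whose error matrix is at most $O(d^{(2/3)^\ell}\ln^3 d)$ times that of the conditional mean, with a universal constant. Depth $O(\ln\ln d)$ therefore suffices for a polylogarithmic loss. In the worst case, the number of neurons is optimal up to logarithms. At depth $O(\ln d)$ the network also closes the duality gap of a softly constrained moving horizon problem with high probability. For this problem, a small gap certifies the mean square error of any learned estimator. For observable time-invariant systems with full-rank process noise, one network on a sufficiently long fixed window keeps these guarantees at all later times.

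## I. Introduction

The Kalman filter is the best affine state estimator for a linear system. When the noise is bounded or one-sided, the conditional mean can be far more accurate, but it generally has no finite-dimensional recursion. Moving horizon estimation (MHE) exploits the noise bounds by solving a constrained optimization problem at every instant [2]. Neural approximations move this computation offline [3].

Building on primal-dual policy learning [4], Cao et al. [1] train one network to output the MHE solution and another to output its multipliers. The duality gap is tested online, and a backup estimator is called when the test fails. They leave the influence of network capacity as an open question. Their test also bounds only the MHE cost, and does not show whether the estimation error is close to the smallest possible.

Existing capacity results concern the representation or approximation of a given control law, observer or optimizer [5]–[8]. Performance results for MHE compare it with an infinite-horizon optimization problem [9]. In statistics, optimal convex losses are known asymptotically [10]. Finite-sample results cover regression with uniform or unknown noise [11], [12] and estimation of a location parameter [13]. These works do not bound the size of a network that competes with the Bayes filter on every linear system.

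We give such a bound for independent log-concave noise. With $d$ the number of scalar noise components, the contributions are as follows.

1. We construct a network whose loss relative to the Bayes filter is $O(d^{(2/3)^\ell}\ln^3d)$ after $\ell$ layers, simultaneously in all directions of the state space. Each layer applies scalar piecewise linear functions and one Kalman smoother with precomputed gains. No condition number of the system enters the bound.
2. We show that, on one scalar system, every network with polylogarithmic loss needs $d/\mathrm{polylog}(d)$ neurons, whatever its depth and activations.
3. We construct a dual network for a convex MHE problem with soft constraints, and prove that its duality gap certifies estimation accuracy. The scheme of [1] can then run without an online solver.
4. For observable time-invariant systems with full-rank process noise, we make the guarantees uniform in time. In an example with one-sided noise, the network beats both the Kalman filter and the exact constrained maximum a posteriori (MAP) estimator by unbounded factors.

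The construction draws on one-step estimators [14], score-function filters [15], algorithm unrolling [16], smoothing at the scale of the estimation error [13], and Lewis weights [17]. The main difficulty is that all layers reuse the same noise, while each layer needs every residual of its predecessor to be accurate. We handle this by propagating a dimension-free Lipschitz bound through the network.

Section II formulates the problem, and Section III constructs the networks. Section IV states the guarantees, and Section V makes them uniform in time. Section VI gives the example, and Section VII concludes. The longer proofs are in the Appendix.

**Notation:** We write $|x|$ for the Euclidean norm and $\|x\|_S^2=x^{\mathrm T}Sx$. The relation $a\lesssim b$ means $a\le cb$ for a universal constant $c$. For symmetric matrices it refers to the semidefinite order $\preceq$. The error matrix of an estimate is $\mathrm{MSE}(\hat x_t)=\mathbb E(\hat x_t-x_t)(\hat x_t-x_t)^{\mathrm T}$.

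## II. Problem Formulation

Consider the system
$$x_{t+1}=A_tx_t+B_t\xi_t,\qquad y_t=C_tx_t+\zeta_t, \tag{1}$$
where $x_t\in\mathbb R^n$ and the matrices are known and otherwise arbitrary.

**Assumption 1.** The scalar components of $x_0$, $\xi_t$ and $\zeta_t$, $t\ge0$, are mutually independent and have known log-concave densities.

The densities need not be equal, centered, symmetric or continuous. The assumption covers the truncated Gaussian noise of [1] when the covariances are diagonal and the constraint sets are products of intervals, as in its numerical example. It does not cover arbitrary convex constraint sets.

Our benchmark is the Bayes error
$$P_t^*=\mathrm{MSE}\big(\mathbb E[x_t\mid y_0,\dots,y_{t-1}]\big).$$
Every estimator based on these measurements has an error matrix $\succeq P_t^*$.

Fix a horizon $M\le t$. Let $X=(x_{t-M},\xi_{t-M},\dots,\xi_{t-1})\in\mathbb R^k$, and write $x_t=TX$. A candidate $\hat X$ determines states $\hat x_j$ through (1). It also determines the residuals $\hat\xi_j$ and $y_j-C_j\hat x_j$ for $t-M\le j<t$. If $M=t$, we include $\hat x_0$ among the residuals. If $M<t$, no arrival cost is used. Stacking the $d$ scalar residuals gives
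$$z(\hat X)=\mathcal A\hat X+c(y)=w+\mathcal A(\hat X-X). \tag{2}$$
Here $c(y)$ is linear in the measurements, and $w=z(X)$ has independent log-concave components. The rows of $\mathcal A$ are denoted by $a_i^{\mathrm T}$.

**Assumption 2.** The matrix $\mathcal A$ has full column rank, and $d\ge3$.

The rank condition is automatic for $M=t$. For $M<t$ it means observability over the window.

A *network* is a feedforward circuit with skip connections. Each hidden neuron applies a scalar activation to an affine function of the measurements and of neurons in earlier layers. The output is an affine function of the measurements and the neurons.

**Problem 1 (Capacity).** Find the depth and the number of neurons needed to keep $\mathrm{MSE}(\hat x_t)$ within a polylogarithmic factor of $P_t^*$ for every system (1).

## III. Estimator Construction and Dual Problem

### A. Local Noise Scale

Consider one noise component $w$ with density $f$, distribution function $F$ and median $\mu$. In the interior of its support, define
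$$\omega(z)=\frac{\min\{F(z),1-F(z)\}}{f(z)},\qquad \tau(z)=\int_\mu^z\frac{dx}{\omega(x)}.$$
Set $\omega=0$ elsewhere, and let $s=\omega(\mu)$. For uniform noise, $\omega$ is the distance to the nearest bound. For a resolution $0<r\le s$, let
$$\omega_r=\max\{\omega,r\},\qquad J(r)=\mathbb E\,\omega_r(w)^{-2}.$$
The number $J(r)$ plays the role of Fisher information at resolution $r$.

To obtain ReLU networks, we round $\omega_r$ dyadically. Put $h_r(z)=\min\{s,2^jr\}^{-2}$, where $j\ge0$ is the least integer with $\omega(z)\le2^jr$. Its local oscillation is
$$o_{r,\alpha}(z)=\sup_{|\delta|\le\alpha r}|h_r(z+\delta)-h_r(z)|.$$

**Lemma 1 (Properties of the Scale).** The following hold for every log-concave $f$.

(a) The function $\omega$ is 2-Lipschitz, nondecreasing left of $\mu$ and nonincreasing right of $\mu$. Inside the support, $\omega\ge s\min\{F,1-F\}$ and $|f'/f|\le1/\omega$ almost everywhere. The variable $\tau(w)$ has the Laplace density $\frac12e^{-|\tau|}$.

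(b) If $0<x\le r\le s$, then $J(x)\le4(r/x)J(r)$.

(c) If $0<\alpha\le1/4$, then $\mathbb E\,o_{r,\alpha}(w)\le100\alpha J(r)$.

See Appendix A for the proof. By (a), $h_r$ has at most $2\lceil\log_2(s/r)\rceil$ jumps, and
$$\max\{s^{-2},\tfrac14\omega_r^{-2}\}\le h_r\le\omega_r^{-2}. \tag{3}$$
Since $\omega_r$ is 2-Lipschitz, it follows that
$$\tfrac19h_r(z)\le h_r(z+\delta)\le4\,\omega_r(z)^{-2}\qquad\text{for }|\delta|\le r/4. \tag{4}$$
From now on, a subscript $i$ refers to the component $w_i$.

### B. Primal Network

Choose a tolerance $0<\epsilon\le1/d$, and set
$$p=\lceil c_1\ln(1/\epsilon)\rceil,\qquad K=c_2p^2,\qquad \Lambda=\ln^2(1/\epsilon)\ln d,$$
where $c_1,c_2$ are sufficiently large universal constants. The final resolutions $r_i$ solve
$$r_i=\min\big\{s_i,\max\{s_i/d,\sqrt K\sigma_i\}\big\},\qquad \sigma_i=\|a_i\|_\Sigma,\qquad \Sigma=\Big(\sum_iJ_i(r_i)a_ia_i^{\mathrm T}\Big)^{-1}. \tag{5}$$
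These equations define a continuous, order-preserving self-map of $\prod_i[s_i/d,s_i]$. Its iterates starting from $r=s$ decrease to a solution.

The layers approach these resolutions from above. Let $\lambda_j=d^{(2/3)^j}$ as long as this number is at least 2, and let $\lambda_j=1$ afterwards. The first index $\ell_0$ with $\lambda_{\ell_0}=1$ satisfies $\ell_0\le1+\log_{3/2}\log_2d$. Define
$$r_{ji}=\min\{s_i,\lambda_jr_i\},\qquad h_{ji}=h_{i,r_{ji}},\qquad D_j=\mathrm{diag}\big(\mathbb Eh_{ji}(w_i)\big),\qquad \Sigma_j=(\mathcal A^{\mathrm T}D_j\mathcal A)^{-1}.$$
Let $\psi_{ji}$ be the continuous piecewise linear function with $\psi_{ji}(\mu_i)=0$ whose slope is $h_{ji}(z)$ for $|z-\mu_i|\le2ps_i$ and $s_i^{-2}$ elsewhere. Write $\psi_j$ for the componentwise map. Starting from $\hat X^{-1}=0$, the network computes
$$\hat X^j=\hat X^{j-1}-\Sigma_j\mathcal A^{\mathrm T}\psi_j\big(z(\hat X^{j-1})\big)+b_j,\qquad \hat x_t^j=T\hat X^j,\qquad 0\le j\le p. \tag{6}$$
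The constant vector $b_j$ is chosen so that $\mathbb E(\hat X^j-X)=0$.

Since $r_{0i}=s_i$, step 0 is an affine weighted least squares estimator. By (2), every error $\hat X^j-X$ with $j\ge0$ is then a function of $w$ alone. All coefficients are thus determined offline by the model.

Each step $j\ge1$ is one hidden layer, with one ReLU for each breakpoint of each $\psi_{ji}$. Multiplication by $\Sigma_j\mathcal A^{\mathrm T}$ solves a linear-quadratic smoothing problem whose gains do not depend on the data.

### C. Dual Problem and Dual Network

Let $\rho_i$ be a primitive of $\psi_{pi}$, let $\rho_i^*$ be its convex conjugate, and put $\beta=\Sigma_p^{-1}b_p$.

**Problem 2 (Softly Constrained MHE and Its Dual).**
$$\min_{\hat X}\ V(\hat X)=\sum_i\rho_i\big(z_i(\hat X)\big)-\beta^{\mathrm T}\hat X,$$
$$\max_\nu\ G(\nu)=\nu^{\mathrm T}c(y)-\sum_i\rho_i^*(\nu_i)\quad\text{subject to}\quad\mathcal A^{\mathrm T}\nu=\beta.$$

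The costs are convex and piecewise quadratic. A hard noise bound is replaced by a boundary layer of width $r_i$ and curvature $r_i^{-2}$. For every dual feasible $\nu$,
$$V(\hat X)-G(\nu)=\sum_i\big[\rho_i(z_i)+\rho_i^*(\nu_i)-\nu_iz_i\big]\ge0,\qquad z=z(\hat X). \tag{7}$$
The dual network is a second affine output of (6):
$$\hat\nu=\psi_p\big(z(\hat X^{p-1})\big)+D_p\mathcal A(\hat X^p-\hat X^{p-1}). \tag{8}$$

## IV. Primal-dual Performance Guarantees

### A. Offline Accuracy and Capacity Guarantees

We connect the network to the Bayes filter through
$$H_\omega=\sum_i\omega_i(w_i)^{-2}a_ia_i^{\mathrm T},\qquad \bar P_{t,M}=\mathbb E\,TH_\omega^{-1}T^{\mathrm T}.$$
Thus $\bar P_{t,M}$ is the expected Kalman covariance when the noise variances are replaced by the random numbers $\omega_i(w_i)^2$.

**Lemma 2 (Information Bounds).** Under Assumptions 1 and 2,

(a) $\bar P_{t,t}\lesssim P_t^*$;

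(b) $\Sigma\lesssim K\ln d\;\mathbb EH_\omega^{-1}$, and hence $T\Sigma T^{\mathrm T}\lesssim\Lambda\bar P_{t,M}$.

The proof is in Appendix B. We can now state the main result.

**Theorem 1 (Depth and Accuracy).** Let Assumptions 1 and 2 hold, and let $0\le\ell\le p$. The estimate $\hat x_t^\ell$ is computed by a ReLU network with $\ell$ hidden layers, each of width at most $2d(\lceil\log_2d\rceil+1)$, and
$$\mathrm{MSE}(\hat x_t^\ell)\lesssim d^{(2/3)^\ell}\Lambda\,\bar P_{t,M}.$$
In particular, for $M=t$ and $\epsilon=1/d$,
$$\mathrm{MSE}(\hat x_t^\ell)\lesssim d^{(2/3)^\ell}\ln^3d\;P_t^*,\qquad \mathrm{MSE}(\hat x_t^{\ell_0})\lesssim\ln^3d\;P_t^*.$$

See Appendix C for the proof. For fixed state, noise and output dimensions, evaluating $\hat x_t^{\ell_0}$ takes $O(M\ln M\ln\ln M)$ operations. The next theorem, proved in Appendix D, shows that the number of neurons cannot be reduced by more than logarithmic factors in general.

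**Theorem 2 (Necessary Number of Neurons).** Let $x_{j+1}=x_j$ and $y_j=x_j+\zeta_j$, where $x_0,\zeta_0,\zeta_1,\dots$ are independent and uniform on $[-1,1]$. Let $M=t\ge3$, so that $d=t+1$. Every network with $W$ hidden neurons, of any depth and with any weights and measurable activations, satisfies
$$\mathrm{MSE}(\hat x_t)\gtrsim\min\Big\{t,\ \frac{t^2}{(W+1)^2\ln^4t}\Big\}P_t^*.$$

### B. Online Certification Guarantees

On a particular system, a trained network may be smaller or more accurate than (6). The duality gap of Problem 2 allows it to be used with a guarantee.

**Theorem 3 (The Gap Certifies Accuracy).** Let Assumptions 1 and 2 hold.

(a) The output (8) is dual feasible for all data, and
$$\mathbb P\{V(\hat X^{p-1})-G(\hat\nu)>\epsilon\}\le\epsilon.$$

(b) Let $\tilde X$ and $\tilde\nu$ be any measurable primal and dual estimators with $\mathcal A^{\mathrm T}\tilde\nu=\beta$. For a fixed $\Delta\ge0$, let $\mathcal E=\{V(\tilde X)-G(\tilde\nu)\le\Delta\}$. Then
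$$\mathbb E\big[\mathbf 1_{\mathcal E}(T\tilde X-x_t)(T\tilde X-x_t)^{\mathrm T}\big]\lesssim(1+\Delta)^2\Lambda\,\bar P_{t,M}.$$

The proof is in Appendix E. Part (a) uses $p=O(\ln(1/\epsilon))$ layers. Part (b) makes no assumption on how the estimators were trained, and $\Delta$ need not shrink as the horizon grows.

### C. Solver-free Primal-dual MHE

**Algorithm 1.**

*Offline design*

1. Solve (5) and compute the coefficients of (6).
2. Choose any primal estimator $\tilde X$ and any dual feasible estimator $\tilde\nu$.

*Online application*

1. If $V(\tilde X)-G(\tilde\nu)\le\Delta$, output $T\tilde X$.
2. Otherwise, output $\hat x_t^{\ell_0}$.

**Corollary 1.** Under Assumptions 1 and 2, Algorithm 1 has an error matrix $\lesssim(1+\Delta)^2\Lambda\bar P_{t,M}$.

*Proof.* Apply Theorem 3(b) on $\mathcal E$ and Theorem 1 on its complement. ∎

**Remark 1.** Unlike [1], we do not require the estimated noise to satisfy the hard bounds. If a feasible state is needed, one can project the estimate onto the closure of the convex set of states consistent with the data. This set contains $x_t$, so projection in a weighted Euclidean norm cannot increase the error in that norm. The projection is, however, an online optimization problem.

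## V. Time-uniform Analysis

For $M=t$, the network and the logarithmic factor grow with time. For time-invariant systems a fixed window suffices.

**Theorem 4 (One Network for All Times).** Let Assumption 1 hold with time-invariant matrices and noise laws. Suppose that $(A,C)$ is observable and $B$ has full row rank. There is a finite $M_0$, depending on the model, such that
$$\bar P_{t,M}\lesssim P_t^*\qquad\text{for all }t>M\ge M_0.$$
For each such $M$ and $\epsilon=1/d$, a single network of depth $\ell_0$ satisfies $\mathrm{MSE}(\hat x_t^{\ell_0})\lesssim\ln^3d\;P_t^*$ for all $t>M$. Here $d=M(\dim\xi_t+\dim y_t)$. Its error matrix is finite and independent of $t$ and of the initial state.

*Proof.* Let $Q_j$ and $R_j$ be the diagonal matrices of the random variances $\omega^2$ of $\xi_j$ and $\zeta_j$. The Riccati step is $P\mapsto g_j(P)+BQ_jB^{\mathrm T}$, where
$$g_j(P)=\min_L\big\{(A-LC)P(A-LC)^{\mathrm T}+LR_jL^{\mathrm T}\big\}.$$
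The map $g_j$ is monotone, and $g_j(\kappa P)\preceq\kappa g_j(P)$ for $\kappa\ge1$.

Let $P_j^0$ start from zero covariance and $P_j^\infty$ from a flat prior, with the same variances. Observability and $\omega\le s$ give a deterministic $\gamma$ such that $0\prec P_j^0\preceq P_j^\infty\preceq\gamma I$ for $j\ge n$. Let $\kappa_j\ge1$ be the least number with $P_j^\infty\preceq\kappa_jP_j^0$. Then $P_{j+1}^\infty\preceq\kappa_jP_{j+1}^0-(\kappa_j-1)BQ_jB^{\mathrm T}$, so
$$\kappa_{j+1}-1\le\big(1-\lambda_{\min}(BQ_jB^{\mathrm T})/\gamma\big)(\kappa_j-1).$$
The factors are i.i.d. and lie in $[0,1)$. Hence $\kappa_j\to1$ almost surely, and $\mathbb E(P_j^\infty-P_j^0)\to0$ by dominated convergence.

Since $\mathbb EP_j^0\succeq\mathbb EBQ_0B^{\mathrm T}\succ0$, all large $M$ satisfy
$$\bar P_{t,M}=\mathbb EP_M^\infty\preceq2\,\mathbb EP_M^0\preceq2\bar P_{t,t}.$$
The last step uses monotonicity in the initial covariance. Now apply Lemma 2(a) and Theorem 1. The error is a fixed function of the noise in the window, whose law does not depend on $t$. ∎

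## VI. Analytical Example

Consider
$$x_{t+1}=x_t+q\xi_t,\qquad y_t=x_t+\zeta_t,$$
where $x_0$ is standard Gaussian and $\xi_t,\zeta_t$ are standard Gaussians truncated to $[0,\infty)$, all independent. Undiscounted constrained MHE minimizes an arrival cost plus $\sum_j(\hat\xi_j^2+\hat\zeta_j^2)$ subject to $\hat\xi_j,\hat\zeta_j\ge0$. This includes the MAP problem from which [1] starts.

**Proposition 1.** The following hold for all sufficiently small $q>0$ and all $t\ge1/q$.

(a) Exactly solved undiscounted constrained MHE, with any horizon of at least $1/(2q)$, has $\mathrm{MSE}\gtrsim1$.

(b) Every affine estimator has $\mathrm{MSE}\gtrsim q$.

(c) The network $\hat x_t^{\ell_0}$ with $M=\lceil q^{-2/3}\rceil$ and $\epsilon=1/d$ has $\mathrm{MSE}\lesssim q^{4/3}\ln^3(1/q)$.

*Proof.* (a) Let $N=\lfloor1/(2q)\rfloor$, $e=x_t-\hat x_t$ and $u=\hat x_t-\hat x_{t-N}$. Indices range over $t-N,\dots,t-1$, and $\bar\zeta$ is the average of $\zeta_i$ over this range.

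Lowering a positive $\hat\xi_j$ preserves feasibility, so optimality gives $\hat\xi_j\le q\sum_{i>j}\hat\zeta_i$. Both state sequences are nondecreasing, so $0\le\hat\zeta_i\le\zeta_i+e+u$. Therefore $u\le(\bar\zeta+e+u)/4$. Feasibility also gives $e+u\ge x_t-\min_iy_i$. Together these imply
$$4e\ge3(x_t-\min_iy_i)-\bar\zeta.$$
Put $\theta=\sqrt{2/\pi}$. As $q\to0$, we have $\bar\zeta\to\theta$ in probability. Restricting the minimum to the first $\lceil\sqrt N\rceil$ indices shows that $x_t-\min_iy_i\ge\theta/2-o_{\mathbb P}(1)$. Hence $e\ge\theta/8-o_{\mathbb P}(1)$, uniformly in $t$.

(b) Let $v=1-2/\pi$. The optimal affine error starts at 1 and follows the increasing map $P\mapsto q^2v+Pv/(P+v)$. This map preserves the inequality $P\ge qv$.

(c) In the Gaussian model defining $\bar P_{t,M}$, estimate $x_t$ by the measurement of smallest variance in the window. Since $\omega(\zeta)\le2\zeta$, we get
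$$\bar P_{t,M}\lesssim\mathbb E\min_i\zeta_i^2+Mq^2\lesssim M^{-2}+Mq^2.$$
Apply Theorem 1. ∎

Thus even perfect imitation of the constrained MAP solver can be much less accurate than the explicit network.

## VII. Conclusions

For linear systems with independent log-concave noise, a ReLU network of doubly logarithmic depth and nearly linear width attains the Bayes error up to a factor $O(\ln^3d)$. Its number of neurons is optimal up to logarithms in the worst case. Logarithmic depth supplies a duality certificate that controls the estimation error itself.

We have not shown that the depth or the power of the logarithm is optimal. The coefficients are defined by exact expectations, and their estimation from samples is not analyzed. Noise vectors truncated to general convex sets also remain open.

## Appendix

We use three standard facts.

**(F1)** If $\tau$ has independent Laplace components and $\phi$ is 1-Lipschitz, then $\mathrm{Var}\,\phi(\tau)\le4$ and $\mathbb P\{|\phi-\mathbb E\phi|>x\}\le6e^{-x/4}$ [21].

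**(F2)** Let $Y_i\succeq0$ be independent $k\times k$ matrices with $\sum_i\mathbb EY_i\preceq I$. Suppose that each $Y_i$ is deterministic or satisfies $Y_i\preceq\theta I$. Then $\|\sum_i(Y_i-\mathbb EY_i)\|\le\sqrt{2\theta x}+\theta x$ with probability at least $1-2ke^{-x}$. This follows from the matrix Bernstein inequality [22].

**(F3)** If $U_1,\dots,U_N$ are uniform on $(0,1)$, then $\sum_iU_i^{-2}\le10^4N^2$ with probability at least $0.98$. To see this, exclude $\min_iU_i<1/(100N)$ and apply Markov's inequality to the truncated sum.

### A. Proof of Lemma 1

(a) The function $\mathcal I(u)=f(F^{-1}(u))$ is positive and concave on $(0,1)$, because $\mathcal I'=(f'/f)\circ F^{-1}$. Hence
$$-\mathcal I(u)/(1-u)\le\mathcal I'(u)\le\mathcal I(u)/u,$$
which bounds $f'/f$. Left of the median, $\omega'=1-u\mathcal I'(u)/\mathcal I(u)\in[0,2]$ and $\tau=\ln(2F)$. The right side is symmetric. At a finite endpoint of the support, $\tau$ diverges, so the monotone function $\omega$ tends to zero.

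For $u\le u'\le1/2$, concavity gives $\mathcal I(u')\ge\mathcal I(u)/2$, that is,
$$\omega(F^{-1}(u'))/u'\le2\,\omega(F^{-1}(u))/u. \tag{9}$$
Taking $u'=1/2$ gives the lower bound on $\omega$.

(b) Let $\Phi(x)=\mathbb P\{\omega(w)\le x\}$. We claim that $\Phi(x)/x\le2\Phi(r)/r$. This is clear for $r\le2x$. Otherwise, let $u$ be the mass of $\{\omega\le x\}$ left of the median. By (a), $u\le x/s$, so $u'=ur/(2x)$ lies in $[u,1/2]$. By (9), the mass of $\{\omega\le r\}$ on that side is at least $u'$. Adding the two sides proves the claim. Since $\Phi(r)\le r^2J(r)$,
$$J(x)-J(r)=\int_x^r2y^{-3}\Phi(y)\,dy\le4J(r)(r/x-1).$$

(c) For each $j\ge0$, the function $h_r$ has at most two jumps at points $z_0$ with $\omega(z_0)=\eta:=2^jr$, and it has no other jumps. Each such jump has size at most $\eta^{-2}$. On $|z-z_0|\le\eta/4$ we have $\eta/2\le\omega\le3\eta/2$, so $\ln f$ varies by at most 1 there. Thus
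$$\mathbb P\{|w-z_0|\le\alpha r\}\le4e\alpha2^{-j}\,\mathbb P\{|w-z_0|\le\eta/4\}\le9e\alpha2^{-j}\eta^2J(r).$$
Summing over the jumps gives $\mathbb E\,o_{r,\alpha}\le36e\alpha J(r)\le100\alpha J(r)$. ∎

### B. Proof of Lemma 2

(a) We apply the van Trees argument [18] after revealing side information, as in genie-aided filtering bounds [19]. The only property used is that $(X,y)\mapsto w=\mathcal AX+c(y)$ is a linear bijection, which holds for $M=t$.

Reveal $\tilde\tau_i=\tau_i(w_i)+g_i$, where the $g_i$ are independent of each other and of $w$, with density $\varphi(g)=\cos^2(\pi g/2)$ on $[-1,1]$. Given $\tilde\tau$, the $w_i$ are independent. Their densities are proportional to $f_i(z)\varphi(\tilde\tau_i-\tau_i(z))$, and are Lipschitz with compact support. Their scores $S_i$ have mean zero and satisfy
$$|S_i|\le\big(1+|\varphi'/\varphi|(g_i)\big)/\omega_i(w_i).$$
By Lemma 1(a), $\ln\omega_i$ is 2-Lipschitz in $\tau_i$. Hence $\omega_i$ varies by a factor of at most $e^4$ on the conditional support. The conditional density of $g_i$ is at most $e^2\varphi$, and $\int\varphi'^2/\varphi=\pi^2$. Therefore
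$$I_i:=\mathbb E[S_i^2\mid\tilde\tau]\lesssim\omega_i(w_i)^{-2}\quad\text{almost surely}.$$

The score of the conditional density of $(X,y)$ with respect to $X$ is $\mathcal A^{\mathrm T}S$. For any square-integrable $\hat x_t(y)$, integration by parts gives $\mathbb E[(\hat x_t-TX)S^{\mathrm T}\mathcal A\mid\tilde\tau]=T$. By the Cauchy–Schwarz inequality, the conditional error matrix is at least
$$T\big(\mathcal A^{\mathrm T}\mathrm{diag}(I_i)\mathcal A\big)^{-1}T^{\mathrm T}\gtrsim TH_\omega^{-1}T^{\mathrm T}.$$
Taking expectations proves (a).

(b) Change coordinates so that $\Sigma=I$, and ignore zero rows. Put $e_i=a_i/\sigma_i$ and $\pi_i=J_i(r_i)\sigma_i^2$. Then $|e_i|=1$, $\pi_i\le1$ and $\sum_i\pi_ie_ie_i^{\mathrm T}=I$. Also $\sigma_i\le r_i$: this follows from (5) if $r_i<s_i$, and from $\pi_i\le1$ if $r_i=s_i$.

*Step 1: domination by a Poisson process.* Rows with $r_i>\sqrt K\sigma_i$ have $\sigma_i\le s_i/d$. By Lemma 1(a) and (F3), their total contribution to $H_\omega$ is $\preceq4\cdot10^4I$ with probability at least $0.98$.

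For the other rows, set $L=8\sqrt K$ and $\theta_i=L\omega_i(w_i)/\sigma_i$. They contribute $L^2\sum_i\theta_i^{-2}e_ie_i^{\mathrm T}$. Lemma 1(b) and $\Phi_i(x)\le x^2J_i(x)$ give
$$\mathbb P\{\theta_i\le x\}\le x\pi_i/2\le1-e^{-x\pi_i}\quad(0<x\le1),\qquad \mathbb E[\theta_i^{-2};\theta_i>1]\le\pi_i/2.$$
Let $\mathcal N$ be a Poisson process of points $(x,i)$, $0<x\le1$, with intensity $\pi_i\,dx$ for every nonzero row. Couple it with the $\theta_i$ so that, whenever $\theta_i\le1$, it has a point $(x,i)$ with $x\le\theta_i$. When $\theta_i>1$, take its value from an independent draw of its conditional law. The contribution of these rows is then at most $L^2H'$, where
$$H'=H''+\sum_{(x,i)\in\mathcal N}x^{-2}e_ie_i^{\mathrm T},$$
and $H''\succeq0$ is independent of $\mathcal N$ with $\mathbb EH''\preceq I$.

*Step 2: a test vector.* We use randomized Kaczmarz projections [20]. Let $\Pi_{a,b}$ be the product of the projections $I-e_ie_i^{\mathrm T}$ over the points with $a<x<b$, applied in decreasing order of $x$. The number of factors is Poisson with mean $k(b-a)$, and each factor has mean $(1-1/k)I$. Thus, for fixed $z$,
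$$\mathbb E\Pi_{a,b}=e^{a-b}I,\qquad \mathbb E|\Pi_{a,b}z|^2=e^{a-b}|z|^2,\qquad \mathbb E|(\Pi_{0,x}-I)z|^2\le x|z|^2.$$
Fix a unit vector $u$ and let $v=\Pi_{0,1}u$. Since $|v|\le1$ and $\mathbb Eu^{\mathrm T}v=1/e$, we have $\mathbb P\{u^{\mathrm T}v\ge1/5\}\ge1/5$.

Put $R=\Pi_{0,x}-I$ and $z=\Pi_{x,1}u$, which are independent. If a point $(x,i)$ is inserted into $\mathcal N$, then $e_i^{\mathrm T}v$ becomes $e_i^{\mathrm T}Rz-(e_i^{\mathrm T}Re_i)(e_i^{\mathrm T}z)$. The $\pi_i$-weighted sum of the second moments of these numbers is at most
$$2\,\mathbb E|Rz|^2+2\sum_i\pi_i\,\mathbb E|Re_i|^2\,\mathbb E(e_i^{\mathrm T}z)^2\le4x.$$
The Mecke formula [23] equates an expected sum over Poisson points with the intensity integral of the expectation after inserting a point. With $x_*=1/(20d)$, it yields
$$\mathbb E\sum_{(x,i)\in\mathcal N,\ x>x_*}x^{-2}(e_i^{\mathrm T}v)^2\le4\ln(20d).$$

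There is a point below $x_*$ with probability at most $1/20$. By Markov's inequality, $v^{\mathrm T}H'v\le20(1+4\ln(20d))$ with probability at least $0.9$. All the required events therefore hold together with probability at least $0.08$. On their intersection,
$$u^{\mathrm T}H_\omega^{-1}u\ge\frac{(u^{\mathrm T}v)^2}{v^{\mathrm T}H_\omega v}\gtrsim\frac1{K\ln d}.$$
Taking expectations proves (b). ∎

### C. Proof of Theorem 1

The width bound follows by counting breakpoints. For the error bound, regard $v^j=\hat X^j-X$ as a function of the Laplace vector $\tau=(\tau_i(w_i))_i$. It satisfies
$$v^j=v^{j-1}-\Sigma_j\mathcal A^{\mathrm T}\psi_j(w+\mathcal Av^{j-1})+b_j,\qquad\mathbb Ev^j=0. \tag{10}$$
Write $\|v\|_j=\|v\|_{\Sigma_j^{-1}}$. Lemma 1(b) and (3) give
$$\Sigma_j\preceq16\lambda_j\Sigma,\qquad \|v\|_j\le4\sqrt{\lambda_{j-1}/\lambda_j}\,\|v\|_{j-1},\qquad \|v\|_0\le\|v\|_j\le2\sqrt d\,\|v\|_0. \tag{11}$$
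Call row $i$ *nonlinear at layer $j$* if $r_{ji}<s_i$. Such a row has $r_{ji}=\lambda_jr_i\ge\lambda_j\sqrt K\sigma_i$. For every other row, $\psi_{ji}$ is affine with slope $s_i^{-2}$.

*Step 1: a crude moment bound.* We have $\psi_{ji}(z)=(z-\mu_i)/s_i^2+\chi_{ji}(z)$ with $|\chi_{ji}|\le2pd^2/s_i$. Also $|w_i-\mu_i|\le s_i|\tau_i|$. Thus (10) reads
$$v^j=(I-\Sigma_j\Sigma_0^{-1})v^{j-1}-(\eta^j-\mathbb E\eta^j),\qquad \|\eta^j\|_0\le|\tau|+2pd^{5/2}.$$
Here we used $\|\Sigma_j\mathcal A^{\mathrm T}x\|_0^2\le\|\mathcal A^{\mathrm T}x\|_{\Sigma_0}^2\le\sum_is_i^2x_i^2$. Since $\Sigma_j\preceq\Sigma_0$, the matrix $I-\Sigma_j\Sigma_0^{-1}$ is nonexpansive in $\|\cdot\|_0$. It vanishes for $j=0$. Consequently,
$$\big(\mathbb E\|v^j\|_{j'}^4\big)^{1/4}\lesssim p^2d^3\qquad(0\le j,j'\le p), \tag{12}$$
with a constant independent of $c_1,c_2$. We choose $c_1\ge20$ so large that $\ell_0+1\le p/2$ and that the quantities of order at most $p^2d^5$ occurring below are at most $e^{p/40}$.

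*Step 2: the induction hypothesis and its consequences.* We construct events $\Omega_0\supset\dots\supset\Omega_p$ with
$$\mathbb P(\Omega_j^c)\le(1+10j)de^{-p}\le e^{-p/2}$$
such that
$$\|v^j(\tau)-v^j(\tau')\|_j\le32|\tau-\tau'|\qquad\text{for all }\tau,\tau'\in\Omega_j. \tag{13}$$
Take $\Omega_0=\{\max_i|\tau_i|\le p\}$. Since $v^0=-\Sigma_0\mathcal A^{\mathrm T}D_0(w-\mathbb Ew)$ and $dw_i/d\tau_i=\omega_i\le s_i$, inequality (13) holds for $j=0$.

Suppose that it holds for $j$. Fix $u$ with $\|u\|_{\Sigma_j}=1$, and extend $u^{\mathrm T}v^j$ from $\Omega_j$ to a 32-Lipschitz function $\phi$ on $\mathbb R^d$. By (12), $\mathbb E[(u^{\mathrm T}v^j)^2;\Omega_j^c]\le1$. Since $v^j$ is centered, $|\mathbb E[\phi;\Omega_j]|\le1$. By (F1), $\phi$ has standard deviation at most 64, so $|\mathbb E\phi|\le130$. Applying (F1) again gives, for every vector $a$,
$$\mathbb Ev^jv^{j\mathrm T}\lesssim\Sigma_j,\qquad \mathbb P\big(\Omega_j\cap\{|a^{\mathrm T}v^j|>260p\|a\|_{\Sigma_j}\}\big)\le6e^{-p}. \tag{14}$$

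*Step 3: the next event.* Assume the hypothesis for $j-1$, and put
$$\alpha_j=\frac{1040\,p}{\sqrt K}\,\frac{\sqrt{\lambda_{j-1}}}{\lambda_j}.$$
The schedule satisfies $\lambda_{j-1}\le3\lambda_j^{3/2}$. We can therefore choose $c_2$ so that
$$402\,\alpha_j\cdot4\sqrt{\lambda_{j-1}/\lambda_j}\le\tfrac12\qquad\text{for all }j. \tag{15}$$
This is where the exponent $2/3$ is used. Define
$$H_j=\sum_ih_{ji}(w_i)a_ia_i^{\mathrm T},\qquad O_j=\sum_io_{i,r_{ji},\alpha_j}(w_i)a_ia_i^{\mathrm T}.$$
Let $\Omega_j$ be the subset of $\Omega_{j-1}$ on which
$$|a_i^{\mathrm T}v^{j-1}|\le\alpha_jr_{ji}\quad\text{for all rows nonlinear at layer }j, \tag{16}$$
$$\|\Sigma_j^{1/2}H_j\Sigma_j^{1/2}-I\|\le\alpha_j,\qquad O_j\preceq401\alpha_j\Sigma_j^{-1}. \tag{17}$$

By (11) and (14), condition (16) removes probability at most $6de^{-p}$.

For (17), we have $\mathbb EH_j=\Sigma_j^{-1}$, and $\mathbb EO_j\preceq400\alpha_j\Sigma_j^{-1}$ by Lemma 1(c) and (3). Only nonlinear rows give random summands. After multiplication by $\Sigma_j^{1/2}$ on both sides, each has norm at most
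$$\|a_i\|_{\Sigma_j}^2/r_{ji}^2\le\theta:=16/(\lambda_jK).$$
Since $\sqrt{2\theta p}+\theta p\le\alpha_j$, fact (F2) shows that (17) removes probability at most $4de^{-p}$.

*Step 4: propagation of the Lipschitz bound.* Take $\tau,\tau'\in\Omega_j$, with noise vectors $w,w'$. Let $\delta=\mathcal Av^{j-1}(\tau)$ and $\delta'=\mathcal Av^{j-1}(\tau')$. Write
$$\psi_{ji}(w_i+\delta_i)-\psi_{ji}(w_i'+\delta_i')=\tilde h_i(\delta_i-\delta_i')+e_i,\qquad e_i=\psi_{ji}(w_i+\delta_i')-\psi_{ji}(w_i'+\delta_i').$$
Here $\tilde h_i$ is the secant slope between $w_i+\delta_i$ and $w_i+\delta_i'$, taken to be $h_{ji}(w_i)$ if these points coincide. For nonlinear rows, $\Omega_0$ and (16) keep all arguments within $2ps_i$ of $\mu_i$, where the slope is $h_{ji}$.

By (16), $|\tilde h_i-h_{ji}(w_i)|\le o_{i,r_{ji},\alpha_j}(w_i)$. With $\tilde H=\sum_i\tilde h_ia_ia_i^{\mathrm T}$, condition (17) gives
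$$\|(I-\Sigma_j\tilde H)x\|_j\le402\alpha_j\|x\|_j\qquad\text{for all }x. \tag{18}$$

For a nonlinear row, $e_i$ is the integral of $h_{ji}(z+\delta_i')\omega_i(z)$ with respect to $\tau_i(z)$, as $z$ runs from $w_i'$ to $w_i$. By (4), the integrand is at most $4/\max\{\omega_i(z),r_{ji}\}$. Since $\omega_i$ is unimodal, this bound is largest at an endpoint. Using (3),
$$e_i^2\le64\big(h_{ji}(w_i)+h_{ji}(w_i')\big)(\tau_i-\tau_i')^2.$$
The same inequality is immediate for the other rows. At both points $H_j\preceq2\Sigma_j^{-1}$, so the Cauchy–Schwarz inequality yields
$$\|\Sigma_j\mathcal A^{\mathrm T}e\|_j=\sup_{\|x\|_j=1}\sum_ie_ia_i^{\mathrm T}x\le16|\tau-\tau'|.$$
Combining this with (10), (11), (15) and (18),
$$\|v^j(\tau)-v^j(\tau')\|_j\le\tfrac12\|v^{j-1}(\tau)-v^{j-1}(\tau')\|_{j-1}+16|\tau-\tau'|\le32|\tau-\tau'|.$$
This completes the induction.

Finally, (14) and (11) give $\mathbb Ev^\ell v^{\ell\mathrm T}\lesssim\lambda_\ell\Sigma$. The theorem follows from Lemma 2. ∎

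### D. Proof of Theorem 2

The network depends on $y\in\mathbb R^t$ only through $W+1$ linear forms. Let $\mathcal F$ be their span. Treat the projection of $y$ onto $\mathcal F$ as the data. Treat $x_0$ and the projection onto $\mathcal F^\perp$ as the unknown. The proof of Lemma 2(a) applies and gives $\mathrm{MSE}\gtrsim\mathbb E\,\mathcal J^{-1}$, where
$$\mathcal J=\omega_*^{-2}+\min_{\eta\perp\mathcal F}\sum_i\frac{(\eta_i-1)^2}{\omega_i^2}=\omega_*^{-2}+\sup_{f\in\mathcal F\setminus\{0\}}\frac{(\sum_if_i)^2}{\sum_i\omega_i^2f_i^2}.$$
An empty supremum is zero. The variables $\omega_*=1-|x_0|$ and $\omega_i=1-|\zeta_i|$ are independent and uniform on $(0,1)$.

Let $u_i^{\mathrm T}$ be the rows of a matrix whose columns form an orthonormal basis of $\mathcal F$. For an index set $S$, put
$$\Gamma_S=t^{-2}I+\sum_{i\notin S}u_iu_i^{\mathrm T}.$$
Fix $\theta=c/\ln t$ with a small universal $c>0$. Starting from $S=\emptyset$, add an index $i\notin S$ to $S$ whenever $u_i^{\mathrm T}\Gamma_S^{-1}u_i>\theta$. Each addition multiplies $\det\Gamma_S$ by at most $1-\theta$. Since $t^{-2}I\preceq\Gamma_S\preceq2I$, the process stops with $|S|\lesssim(W+1)\ln^2t$.

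By (F2), (F3) and $\mathbb E\omega_i^2=1/3$, the following hold together with probability at least $1/2$:
$$\omega_*\ge\tfrac1{10},\qquad \min_i\omega_i\ge\tfrac1{10t},\qquad \sum_{i\in S}\omega_i^{-2}\le10^4|S|^2,\qquad t^{-2}I+\sum_{i\notin S}\omega_i^2u_iu_i^{\mathrm T}\succeq\tfrac16\Gamma_S.$$
The second and fourth inequalities give $\sum_{i\notin S}f_i^2\le606\sum_i\omega_i^2f_i^2$ for all $f\in\mathcal F$. Applying the Cauchy–Schwarz inequality on $S$ and on its complement now gives $\mathcal J\lesssim t+|S|^2$. Hence
$$\mathrm{MSE}\gtrsim\big(t+(W+1)^2\ln^4t\big)^{-1}.$$
The estimator $\max_iy_i-1$ shows that $P_t^*\lesssim t^{-2}$, which completes the proof. ∎

### E. Proof of Theorem 3

(a) By (6),
$$\nabla V(\hat X^{p-1})=\mathcal A^{\mathrm T}\psi_p\big(z(\hat X^{p-1})\big)-\beta=\Sigma_p^{-1}(\hat X^{p-1}-\hat X^p). \tag{19}$$
Substitution into (8) gives $\mathcal A^{\mathrm T}\hat\nu=\beta$.

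Let $g_j=\|v^j-v^{j-1}\|_p$. For $j\ge\ell_0+2$, layers $j$ and $j-1$ differ only in their biases, and $\alpha_j=\alpha_{j-1}$. Thus $v^j-v^{j-1}$ is the centered version of
$$(I-\Sigma_p\tilde H)(v^{j-1}-v^{j-2}),$$
where $\tilde H$ is formed from secant slopes. On $\Omega_j$, both iterates satisfy the bound in (16). As in (18), the matrix in parentheses then has operator norm at most $1/2$ in $\|\cdot\|_p$. Elsewhere its norm is at most $d^2$, because all slopes lie in $[s_i^{-2},d^2s_i^{-2}]$.

Centering does not increase the $L^2$ norm, so (12) gives
$$\|g_j\|_{L^2}\le\tfrac12\|g_{j-1}\|_{L^2}+O(p^2d^5)e^{-p/8}.$$
This recursion applies at least $p/2$ times. Therefore $\|g_p\|_{L^2}\le e^{-p/10}\le\epsilon^2$.

Each $\rho_i$ is $s_i^{-2}$-strongly convex, and $s_i^2(D_p)_{ii}\le4d$. By (7) and (8),
$$V(\hat X^{p-1})-G(\hat\nu)\le\tfrac12\sum_is_i^2\big(\hat\nu_i-\psi_{pi}(z_i(\hat X^{p-1}))\big)^2\le2dg_p^2.$$
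The expected gap is at most $2d\epsilon^4\le\epsilon^2$. Markov's inequality proves (a).

(b) Put $R=\|\tilde X-\hat X^{p-1}\|_p$. On $\mathcal E$, weak duality gives $V(\tilde X)-V(\hat X^{p-1})\le\Delta$. Let $\mathcal G=\Omega_p\cap\{g_p\le1/72\}$, so that $\mathbb P(\mathcal G^c)\lesssim1/d$.

On $\mathcal G$, consider any $\hat X$ with $\|\hat X-\hat X^{p-1}\|_p\le1$. By (11) and (16), it satisfies $|a_i^{\mathrm T}(\hat X-X)|\le r_i/4$ for every nonlinear row. By (4) and (17), $V$ is $\frac1{18}$-strongly convex on this ball in the norm $\|\cdot\|_p$. If $R\ge1$, convexity along the ray to $\tilde X$ and (19) give
$$V(\tilde X)-V(\hat X^{p-1})\ge R\big(\tfrac1{36}-g_p\big)\ge R/72.$$
Hence $R\le\max\{1,72\Delta\}$ on $\mathcal E\cap\mathcal G$.

For all data, $V$ is $\frac1{4d}$-strongly convex in $\|\cdot\|_p$ by (11). On $\mathcal E$ this gives $\Delta\ge R^2/(8d)-g_pR$, and thus
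$$R^2\le16d\Delta+64d^2g_p^2.$$
Using this bound on $\mathcal G^c$, we obtain $\mathbb E[\mathbf 1_{\mathcal E}R^2]\lesssim(1+\Delta)^2$.

Finally,
$$(\tilde X-X)(\tilde X-X)^{\mathrm T}\preceq2R^2\Sigma_p+2v^{p-1}(v^{p-1})^{\mathrm T}.$$
Multiply by $\mathbf 1_{\mathcal E}$, take expectations, and apply (14), (11) and Lemma 2(b). ∎
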